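\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{A\arabic{assumption}}
\newcommand{\E}{\mathsf E}
\renewcommand{\P}{\mathsf P}
\newcommand{\Q}{\mathsf Q}
\newcommand{\M}{\mathcal M}
\newcommand{\Risk}{\mathcal R}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\TV}{\operatorname{TV}}

\title{Sharp minimax risk and the limits of targeted Bayesian
  estimation of class proportions in matched cohorts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}\maketitle

\begin{abstract}
  We study estimation of the class proportion in unlabeled data from
  $n$ matched sets, each with one unlabeled and $k$ labeled units. The
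  matching variable may take arbitrarily many values and may have an
  arbitrary effect. A further feature, with a fixed number $D\ge2$ of
  levels, is not matched. Given the matching variable, its
  probabilities among unlabeled units are at most $B>1$ times those
  among labeled units. We show that, as $n$ and $k$ diverge at any
  relative rate, the minimax mean squared error is asymptotic to
  $1/(4n)+\{\pi B(D-1)/(16\ell^2)\}^2$, where $\ell$ solves an explicit
  entropy equation. In particular, $\ell=k$ if $k4^k\le n$, and
  $\ell^2\sim k\log(n/k)$ if $\log n\ll k\le\sqrt n$. An explicit
  estimator attains the bound. A posterior, targeted or otherwise, can
  satisfy the efficient Bernstein--von Mises theorem uniformly over the
  non-degenerate laws of this model if and only if
  $k\log n/\sqrt n\to\infty$. For fixed $k$, no estimator is uniformly
  consistent. We also find, asymptotically, the shortest fixed-length
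  confidence interval and the best matching ratio for a given total
  sample size.
\end{abstract}

\section{Introduction}

Differences between two populations can be removed in the design of a
study or in its analysis. Adjustment in the analysis requires that some
regression function be learnable from the data. Matching is attractive
because it seems to require nothing of the kind: one can match on
family, neighborhood, or treating physician without a model for their
effects. Most matched studies use both devices, since some features are
measured only after the sets are formed. It is known that the two
interact. Once an unmatched feature is adjusted for, the matching
variable can in general no longer be ignored \citep{SG13}.

\citet{DSK19} proposed a targeted Bayesian method for the class
proportion in unlabeled data, under random or matched-cohort sampling.
It updates a prior on the class proportion alone, using the likelihood
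of an estimated least favorable submodel. They prove a Bernstein--von
Mises theorem with the efficient variance, whose form in matched
cohorts is due to \citet{KSS15}. Validity of the resulting intervals
rests on a rate condition for nuisance functions of all the features,
including the matching variable. It is natural to ask whether the part
of this condition that concerns the matching variable can be dropped,
given that the design has already balanced it. If every feature is
matched it can, because the average label is then unbiased and
efficient.

In this paper we answer the question when one discrete feature is left
unmatched. With $n$ matched sets and $k$ labeled units per set, we
obtain the minimax mean squared error, including its leading constant,
whenever $n,k\to\infty$ (Theorem~\ref{th:risk}). We then show that the
Bernstein--von Mises conclusion can hold uniformly, with no restriction
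on the matching variable, exactly when $k$ is of larger order than
$\sqrt n/\log n$ (Theorem~\ref{th:bvm}). The negative half applies to
every data-dependent distribution, so no choice of learner, submodel,
or prior avoids it. This contrasts with classical variance
calculations, which find little benefit beyond a few matches per unit
\citep{Ury75}.

Our lower bound randomizes over many strata, as do \citet{RR97}; see
also \citet{RBGK14}. In those examples no stratum is seen twice. Here
each sampled stratum is seen $k+1$ times, as in a short panel. Partial
identification in that situation, with bounds that shrink as the groups
grow, was studied by \citet{CFHN13}. Closer to our problem,
\citet{LW21} bound treatment effects using polynomials in the
propensity score that can be estimated from small groups of units.

The pairing of polynomial approximation with moment-matching priors,
which we use throughout, comes from \citet{LNS99}, \citet{CL11},
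\citet{JVHW15}, and \citet{WY16}. Complex-analytic bounds for the
associated coefficient problems appear in \citet{PSW17}. Two
applications of these ideas are closest to ours. \citet{ZBHK24} prove a
lower bound of order $1/n+\{D/(n\log n)\}^2$ for treatment effects
under random sampling with a $D$-level covariate. \citet{TKV17} and
\citet{VKVK19} estimate a binomial mixing distribution from $n$ groups
of size $k$, and find a transition in the Wasserstein error from $1/k$
to $(k\log n)^{-1/2}$. These results concern orders of magnitude. Sharp
constants are uncommon in this literature, a notable exception being
the result of \citet{CL11} for bounded Gaussian means. To our
knowledge, neither the rate nor the constant was known for matched
cohorts. Our main technical contribution is to determine to first order
the polynomial degree that $n$ binomial experiments of size $k$ can
support, including in the transition $k\asymp\log n$.

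As an illustration, consider the stroke study of \citet{DSK19}, in
which the label records whether a stroke is of cardiac origin. Suppose
that each stroke of undetermined source were matched to $k$ adjudicated
strokes treated by the same physician, and that a binary
echocardiographic finding were recorded afterwards. Our results
describe what can be guaranteed in such a study if no model for
differences between physicians is adopted.

\section{Inferential problem}

Let $L$ indicate that a unit is labeled, let $Y\in\{0,1\}$ be its
label, and write its features as $X=(W,V)$. The matching variable $W$
takes values in the positive integers, and the unmatched feature $V$
takes values in $\{1,\ldots,D\}$. Let $q_l(v\mid w)$ be the population
probability of $V=v$ given $W=w$ and $L=l$, and let
$m(w,v)=\E(Y\mid L=1,W=w,V=v)$.

A matched set is generated by drawing $W$ from its distribution among
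unlabeled units. Given $W$, we independently draw one unlabeled feature
$V_0\sim q_0(\cdot\mid W)$ and $k$ labeled pairs $(V_j,Y_j)$, with
$V_j\sim q_1(\cdot\mid W)$ and $Y_j\sim\text{Bernoulli}\{m(W,V_j)\}$.
We observe $n$ independent sets, including their values of $W$. The
constants $D\ge2$ and $B>1$ are fixed throughout.

\begin{assumption}[Exchangeability]\label{a:ex}
  $\E(Y\mid L=0,W,V)=m(W,V)$.
\end{assumption}
\begin{assumption}[Overlap]\label{a:ov}
  $q_0(v\mid w)\le Bq_1(v\mid w)$ for all $v$ and $w$.
\end{assumption}

By \ref{a:ex}, the class proportion $\E(Y\mid L=0)$ equals
\[
  \theta=\E\sum_{v=1}^D q_0(v\mid W)\,m(W,v).
\]
In the matched sample, a unit with features $X$ is labeled with
probability $g=kq_1/(kq_1+q_0)$. Hence \ref{a:ov} gives
$g\ge1/(1+B)$, and the overlap condition of \citet{DSK19} holds. The
model $\M$ consists of all distributions of $W$ and all $(q_0,q_1,m)$
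that satisfy \ref{a:ov}. Its minimax risk is
\[
  \Risk(n,k)=\inf_{\hat\theta}\sup_{\P\in\M}\E(\hat\theta-\theta)^2 .
\]
Averaging the efficient influence function of \citet{KSS15} over the
$k+1$ members of a set gives
\begin{equation}\label{eq:eif}
  \varphi=m(W,V_0)-\theta+\frac1k\sum_{j=1}^k
  \frac{q_0(V_j\mid W)}{q_1(V_j\mid W)}\{Y_j-m(W,V_j)\}.
\end{equation}
We write $\sigma^2=\var(\varphi)$, and $\bar\varphi_n$ for the average
of $\varphi$ over the sets. Note that $|\varphi|\le1+B$. The last term
in (\ref{eq:eif}) is uncorrelated with $m(W,V_0)$ and has variance at
most $B/(4k)$. In the sequel $k$ may depend on $n$, and
$a_n\sim a_n'$ means $a_n/a_n'\to1$.

\section{Non-parametric minimax frequentist estimation}

The difficulty of the problem comes from sets in which no labeled unit
shares the level $V_0$. The contribution of those sets must be
extrapolated from sets in which the level is seen once, twice, and so
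on. We first quantify how far such extrapolation can go. We then give a
least favorable submodel and an estimator that matches it.

\subsection{Preliminaries in polynomial approximation}

For $x\in[0,1]$ let
\[
  I(x)=\sup_{t\ge0}(xt-\log\cosh t)
  =\tfrac12\{(1+x)\log(1+x)+(1-x)\log(1-x)\}.
\]
This function is convex and increasing, with $I(1)=\log2$,
$x^2/2\le I(x)\le x^2$, and $I(x)\sim x^2/2$ at zero. Put
$k_*=\min(k,\lfloor\sqrt n\rfloor)$, and define $\gamma$ and the
\emph{effective degree} $\ell\in(0,k_*]$ by
\begin{equation}\label{eq:ell}
  k_*\,I(\ell/k_*)=\gamma,\qquad
  \gamma=\min\Big\{k_*\log2,\ \frac12\log\frac n{k_*}\Big\}.
\end{equation}
Then $k_*\gamma\le\ell^2\le2k_*\gamma$, and $\gamma\to\infty$ when
$n,k\to\infty$. Finally, let
\[
  c_0=\frac{\pi B(D-1)}{16},\qquad b=\frac{c_0}{\ell^2},\qquad
  \rho=b+\frac1{2\sqrt n}.
\]

Let $T_d$ be the Chebyshev polynomial of degree $d\ge1$, and put
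\[
  x_*=\cos\frac\pi{2d},\qquad
  \epsilon_d=\frac1d\tan\frac\pi{4d},\qquad
  F_d(u)=-\epsilon_d\,T_d\{x_*-(1+x_*)u\}.
\]
We have $\epsilon_d\le d^{-2}$ and $\epsilon_d\sim\pi/(4d^2)$. Moving a
zero of $T_d$ to an endpoint in this way is a classical device
\citep[cf.][]{Schur19}. The first lemma records its properties together
with the dual quadrature rule.

\begin{lemma}[Extremal polynomial and dual measure]\label{l:cheb}
  We have $F_d(0)=0$, $F_d'(0)=1$, and $|F_d|\le\epsilon_d$ on $[0,1]$.
  There is a signed measure $\mu_d$ on $d$ points of $(0,1]$ with
  $\int d|\mu_d|=1$ and $\int u\,d|\mu_d|\le2/d$, such that
  $\int F\,d\mu_d=\epsilon_dF'(0)$ for every polynomial $F$ of degree
  at most $d$ with $F(0)=0$.
\end{lemma}

Write $p_{k,j}(u)=\binom kj u^j(1-u)^{k-j}$. The second lemma bounds
the variance incurred in estimating a polynomial without bias.

\begin{lemma}[Cost of the degree]\label{l:var}
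  Let $F$ be a polynomial of degree at most $\nu\le k$, with $F(0)=0$,
  $F'(0)=1$, and $|F|\le\epsilon$ on $[0,1]$. Define
  $r_0,\ldots,r_{k-1}$ by $F(u)/u=\sum_jr_jp_{k-1,j}(u)$. Then $r_0=1$
  and
  \[
    \Gamma:=\sup_{0\le u\le1}u\sum_jr_j^2\,p_{k-1,j}(u)
    \le\frac1k+16k\epsilon^2e^{2kI(\nu/k)}.
  \]
\end{lemma}

The function $I$ appears for the following reason. For complex $z$,
$\sum_j|p_{k,j}(z)|=(|z|+|1-z|)^k$. The level curves of this sum,
\[
  \mathcal E_t=\{z:|z|+|1-z|=\cosh t\},
\]
are the Bernstein ellipses of $[0,1]$, which also govern the growth of
polynomials away from the interval. The same family of curves therefore
controls both the upper and the lower bound.

\subsection{Least favorable submodel}\label{s:lf}

Call the value of $(q_0,q_1,m)$ at a single $w$ a \emph{triple}. Our
submodel is a two-parameter family of distributions on triples. The
parameter $h$ is an ordinary direction that accounts for the efficiency
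bound. The parameter $\tau$ moves the class proportion but is
asymptotically invisible in the data.

\begin{proposition}[Least favorable submodel]\label{p:lower}
  Let $n,k\to\infty$. There are numbers $b'=b+o(\rho)$ and
  $\omega=1+o(1)$, and finitely supported distributions $G_{\tau,h}$,
  $|\tau|\le1$, $|h|\le1/2$, on triples satisfying \ref{a:ov}, with the
  following properties.
  \begin{enumerate}
  \item[(i)] The mean of $\sum_vq_0(v)m(v)$ under $G_{\tau,h}$ is
    $\theta(\tau,h)=1/2+\tau b'+\omega h$.
  \item[(ii)] Suppose the $n$ sets receive independent triples from
    $G_{\tau,h}$. Their unmatched features and labels are then a
    function, free of $(\tau,h)$, of two independent objects. The first
    is a sample of $n$ independent Bernoulli$(1/2+h)$ variables. The
    second has a law $\Q_\tau$ that does not depend on $h$ and
    satisfies $\sup_\tau\TV(\Q_\tau,\Q_0)\to0$.
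  \end{enumerate}
\end{proposition}

To place this family in $\M$, let $W$ be uniform on $\{1,\ldots,n^4\}$
and give each of its values an independent triple from $G_{\tau,h}$.
This defines a random $\P\in\M$ with
\begin{equation}\label{eq:embed}
  \E|\theta(\P)-\theta(\tau,h)|\le n^{-2}.
\end{equation}
The $n$ observed values of $W$ are distinct with probability at least
$1-n^{-2}$. Up to an error $n^{-2}$ in total variation, the data are
therefore as in (ii), with the values of $W$ acting as independent
noise.

\subsection{An estimator attaining the bound}\label{s:est}

If $k>k_*$, keep only $k_*$ labeled units in each set, so that we may
take $k=k_*$ in this subsection. Let
\[
  s=\lfloor\sqrt k\rfloor,\qquad d=\lfloor\ell\rfloor-2s,\qquad
  F(u)=F_d(u)(1-u)^s.
\]
Since $\ell\ge\sqrt{k\gamma}$, we have $d\sim\ell$, and $d$ is positive
for large $n$ and $k$. Let $r_j$ be the coefficients of
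Lemma~\ref{l:var} for this $F$. Within a set, let $N(v)$ be the number
of units $j\in\{1,\ldots,k-1\}$ with $V_j=v$. Let $A(v)$ be the average
of $Y_j-1/2$ over those units, with $A(v)=0$ if there are none. Define
\begin{equation}\label{eq:U}
  U=\frac12+\{1-r_{N(V_0)}\}A(V_0)
  +\frac B2\,r_{N(V_k)}\Big(Y_k-\frac12\Big),
\end{equation}
and let $\tilde\theta$ be the average of $U$ over the $n$ sets. The
weights in the second term perform the extrapolation. The third term
uses one held-out labeled unit to center the ratio $q_0/q_1$ at $B/2$,
which halves the bound on the bias.

\begin{proposition}[Bias and variance]\label{p:upper}
  As $n,k\to\infty$, uniformly over $\M$,
  \[
    |\E U-\theta|\le\{1+o(1)\}b,\qquad
    \E\{U-m(W,V_0)\}^2=o(n\rho^2).
  \]
\end{proposition}

The two propositions yield our main result.

\begin{theorem}[Sharp minimax risk]\label{th:risk}
  Fix $D\ge2$ and $B>1$. As $n,k\to\infty$ at any relative rate,
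  \[
    \Risk(n,k)\sim\sup_{\P\in\M}\E(\tilde\theta-\theta)^2\sim
    \frac1{4n}+\left\{\frac{\pi B(D-1)}{16\,\ell^2}\right\}^2,
  \]
  where $\ell$ is defined in (\ref{eq:ell}).
\end{theorem}

All proofs are in the supplementary materials. The second term has
three regimes:
\[
  b\sim
  \begin{cases}
    c_0/k^2 & \text{if } k4^k\le n,\\[2pt]
    c_0/[k\,I^{-1}\{1/(2c)\}]^2 & \text{if } k\sim c\log n,\ c>1/\log4,\\[2pt]
    c_0/\{k\log(n/k)\} & \text{if } \log n\ll k\le\sqrt n.
  \end{cases}
\]
In the first regime, additional sets do not reduce the risk to first
order. For comparison, ordinary standardization within sets, with $1/2$
imputed for an unseen level, has bias
$-\E\sum_vq_0(m-1/2)(1-q_1)^k$. Its largest absolute value is
asymptotic to $B(D-1)/(2ek)$, which is of larger order than $b$ in all
three regimes.

\section{Bayesian estimation with a prior on the target}

Combined, the two theorems of \citet{DSK19} state that, under their
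conditions on the nuisance estimators, the targeted posterior
approaches $N(\theta+\bar\varphi_n,\sigma^2/n)$ in total variation. We
say that a sequence of data-dependent distributions $\Pi_n$ has the
\emph{uniform Bernstein--von Mises property} if, for every $\delta>0$,
\begin{equation}\label{eq:bvm}
  \sup_{\P\in\M:\ \sigma^2\ge\delta}
  \E\,\TV\{\Pi_n,\ N(\theta+\bar\varphi_n,\sigma^2/n)\}\to0.
\end{equation}

\paragraph{Posterior distribution.} Let $\pi_\theta$ be a prior density
on $(0,1)$ that is continuous and positive there, and let
$\tilde\sigma^2$ be the sample variance of the variables (\ref{eq:U}).
We consider the posterior density
\begin{equation}\label{eq:post}
  \tilde\pi_\theta(\vartheta\mid\text{data})\propto\pi_\theta(\vartheta)
  \exp\{-n(\vartheta-\tilde\theta)^2/(2\tilde\sigma^2)\}.
\end{equation}
Like the targeted posterior, it needs a prior only for the class
proportion. It uses a Gaussian working likelihood in place of the
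likelihood of a fitted submodel.

\subsection{The threshold for Bernstein--von Mises convergence}

\begin{theorem}[Bernstein--von Mises threshold]\label{th:bvm}
  Fix $D\ge2$ and $B>1$, let $n\to\infty$, and let $k\ge1$ be any
  sequence.
  \begin{enumerate}
  \item[(i)] If $k\log n/\sqrt n\to\infty$, the posterior
    (\ref{eq:post}) satisfies (\ref{eq:bvm}).
  \item[(ii)] Otherwise, no sequence of data-dependent distributions
    satisfies (\ref{eq:bvm}).
  \item[(iii)] If $k\log n/\sqrt n\to0$, then for every estimator
    $\hat\theta$ and every $C<\infty$,
    \[\inf_{\P\in\M}\P(|\hat\theta-\theta|\le C/\sqrt n)\to0.\]
  \end{enumerate}
\end{theorem}

Below the threshold, credible intervals of the efficient length thus
have worst-case coverage tending to zero. At the threshold
$k\sim c\sqrt n/\log n$, we have $\sqrt n\,b\to\pi B(D-1)/(8c)$.

The next result gives the width that uniform coverage requires. For
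$\alpha\in(0,1/2)$, let $\chi_n$ be the $1-\alpha$ quantile of
$|b+Z/(2\sqrt n)|$, where $Z$ is standard normal. Intervals of this
form are familiar from \citet{Donoho94} and \citet{AK21}.

\begin{theorem}[Shortest fixed-length intervals]\label{th:ci}
  In the setting of Theorem~\ref{th:risk}, for every $\delta\in(0,1)$
  and every estimator $\hat\theta$,
  \begin{align*}
    \liminf\ \inf_{\P\in\M}\P\{|\tilde\theta-\theta|\le(1+\delta)\chi_n\}
    &\ge1-\alpha,\\
    \limsup\ \inf_{\P\in\M}\P\{|\hat\theta-\theta|\le(1-\delta)\chi_n\}
    &<1-\alpha.
  \end{align*}
\end{theorem}

\section{Application to the design of matched cohorts}

Theorem~\ref{th:risk} answers two questions of design: what can be
guaranteed at a fixed matching ratio, and how a total of $N$ units
should be divided into sets.

\begin{corollary}[Fixed ratio and fixed budget]\label{c:design}
  Fix $D\ge2$ and $B>1$.
  \begin{enumerate}
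  \item[(i)] For every $k$, $\lim_n\Risk(n,k)>0$. As $k\to\infty$, this
    limit is asymptotic to $c_0^2/k^4$.
  \item[(ii)] As $N\to\infty$,
    \[
      \min_{n(k+1)\le N}\Risk(n,k)\sim
      \frac34\left(\frac{3c_0}{N\log N}\right)^{2/3},
    \]
    and this is attained with $k\sim2N^{1/3}(3c_0/\log N)^{2/3}$.
  \end{enumerate}
\end{corollary}

A single unmatched binary feature therefore slows the best worst-case
error of a one-to-$k$ design from $N^{-1/2}$ to $(N\log N)^{-1/3}$.

\section{Discussion and extensions}

Our negative results concern uniformity over $\M$. They do not
contradict limit theorems at a fixed distribution, or under conditions
that make the effect of $W$ learnable. They show that matching cannot
replace such conditions unless the sets are very large. The threshold
is driven by levels of $V$ that are rare within strata, which overlap
permits. If every $q_1(v\mid w)$ is assumed to exceed a constant
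$\delta>0$, standardization has bias at most $(1-\delta)^k$, and a
sufficiently large multiple of $\log n$ labeled units per set suffices.

\citet{DSK19} represent a matched cohort by independent units drawn
from the one-unit marginal distribution. Over $\M$ this representation
loses essential information. To see this, use two levels, let $S$ be a
fair sign specific to each stratum, let $a=\min(1,B-1)$, and take
\[
  q_1=\tfrac12(1,1),\qquad m=\tfrac12(1+S,1-S),\qquad
  q_0=\tfrac12(1+\tau aS,1-\tau aS).
\]
Then $\theta=(1+\tau a)/2$, whereas a unit from a new stratum has a law
free of $\tau$. With independent units and arbitrarily many strata, the
minimax risk is thus at least $a^2/4$ for all $n$ and $k$. The
consistency in Theorem~\ref{th:risk} depends on the members of a set
sharing their stratum.

We have not treated a growing $D$ or sets with several unlabeled units.
Our constants are asymptotic, and we make no claim about their accuracy
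at moderate sample sizes.

\appendix
\section{Supplementary materials}

We use two classical inequalities of Bernstein \citep[see][]{DL93}.
\begin{enumerate}
\item[(B1)] A polynomial of degree at most $\nu$ that is bounded by
  $\epsilon$ on $[0,1]$ is bounded by $\epsilon e^{\nu t}$ on
  $\mathcal E_t$.
\item[(B2)] If a polynomial $\sum_ia_iT_i(1-2z)$ is bounded by $M$ on
  $\mathcal E_t$, then $|a_i|\le2Me^{-it}$ for each index $i$.
\end{enumerate}
We also use
\begin{equation}\label{eq:binom}
  p_{k,j}(j/k)\ge(8j)^{-1/2}\quad(1\le j\le k),\qquad
  u\sum_j\frac{p_{k-1,j}(u)}{j+1}\le\frac1k.
\end{equation}
The first inequality is trivial for $j=k$. Otherwise it follows from
the Stirling bound $p_{k,j}(j/k)\ge\{8j(1-j/k)\}^{-1/2}$
\citep[Lemma 4.7.1]{Ash65}. The second follows from
$up_{k-1,j}(u)/(j+1)=p_{k,j+1}(u)/k$.

\subsection{Proof of Lemma~\ref{l:cheb}}

We have $T_d(x_*)=0$ and
$(1+x_*)T_d'(x_*)=d\cot\{\pi/(4d)\}=1/\epsilon_d$. This gives the
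claims about $F_d$.

For $i=1,\ldots,d$, let $x_i=\cos(i\pi/d)$ and
$u_i=(x_*-x_i)/(1+x_*)\in(0,1]$. The $x_i$ are the zeros of
$\Omega(x)=(1+x)T_d'(x)$. By Lagrange interpolation, every polynomial
$R$ of degree less than $d$ satisfies $R(0)=\sum_i\lambda_iR(u_i)$,
where $\lambda_i=\Omega(x_*)/\{(x_*-x_i)\Omega'(x_i)\}$. From
$(1-x^2)T_d''-xT_d'+d^2T_d=0$ and $T_d'(-1)=(-1)^{d+1}d^2$ we obtain
\[
  \epsilon_d\lambda_i=(-1)^{i+1}\,\frac{e_i}{d^2}\,\frac{1-x_i}{x_*-x_i},
  \qquad e_i=1\ \ (i<d),\quad e_d=\tfrac12 .
\]
The last fraction is at most $2$, because
$1+x_i\le1+x_1=2x_*^2\le2x_*$.

Give $u_i$ the mass $\epsilon_d\lambda_i/u_i$. Then
$\int u\,d|\mu_d|\le2/d$, and the quadrature identity follows by taking
$R(u)=F(u)/u$. Since $F_d(u_i)=(-1)^{i+1}\epsilon_d$, we have
$\epsilon_d\int d|\mu_d|=\int F_d\,d\mu_d=\epsilon_d$. \qed

\subsection{Proof of Lemma~\ref{l:var}}

Evaluation at zero gives $r_0=1$. Fix $1\le j\le k-1$ and let
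$x=j/(k-1)$. For $\zeta$ on the unit circle, put $w=1-x+x\zeta$ and
$z=x\zeta/w$, omitting the at most one point where $w=0$. Then
$1-z=(1-x)/w$, and
\[
  \sum_i r_i\,p_{k-1,i}(x)\,\zeta^i=w^{k-1}F(z)/z.
\]
Define $t\ge0$ by $\cosh t=1/|w|$. Then $z\in\mathcal E_t$ and
$|z|=x\cosh t$. By (B1), the right-hand side has modulus at most
\[
  \frac\epsilon x\,\frac{e^{\nu t}}{(\cosh t)^k}
  \le\frac\epsilon x\,e^{kI(\nu/k)}.
\]
Cauchy's estimate gives the same bound for $|r_j|p_{k-1,j}(x)$. By the
first inequality in (\ref{eq:binom}),
\[
  r_j^2\le\frac{8k^2\epsilon^2}{j}e^{2kI(\nu/k)}
  \le\frac{16k^2\epsilon^2}{j+1}e^{2kI(\nu/k)}.
\]
The result follows from the second inequality in (\ref{eq:binom}),
which also bounds the term $j=0$ by $1/k$. \qed

\subsection{Proof of Proposition~\ref{p:lower}}

If $k>\sqrt n$, then $b=o(\rho)$. In that case put all units in level
$D$, let $m(D)$ be Bernoulli$(1/2+h)$, and take $b'=0$ and $\omega=1$.
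From now on $k=k_*$.

Fix $\eta\in(0,1/4)$ small enough that $B'=B(1+\eta)^{-D}>1$. We
construct a family satisfying (i) and (ii) for which, eventually,
$|b'/b-1|+|\omega-1|$ is at most a constant multiple of $\eta$, the
constant depending only on $D$. Letting $\eta\to0$ slowly enough then
proves the proposition. Below, $C$ denotes constants that depend only
on $(\eta,B,D)$, and $n$ and $k$ are large.

\paragraph{Step 1: a signed measure that binomial data barely detect.}
Choose $u_*$ and $d$ as follows:
\[
  \begin{array}{lll}
    \text{(a) if }k\le\gamma^3: & u_*=1-\eta, & d=\lceil(1+\eta)\ell\rceil+1;\\[2pt]
    \text{(b) if }k>\gamma^3: & u_*=\gamma^2/k, & d=\lceil(1+\eta)\ell\sqrt{u_*}\,\rceil.
  \end{array}
\]
In both cases $d\to\infty$ and $u_*\le\min(1-\eta,\gamma^3/k)$. Let
$\mu$ be the image of $\mu_d$ under $u\mapsto u_*u$. By
Lemma~\ref{l:cheb},
\begin{equation}\label{eq:mu}
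  \int u\,d\mu=u_*\epsilon_d=\{1+O(\eta)+o(1)\}\frac\pi{4\ell^2},
  \qquad\int u\,d|\mu|\to0.
\end{equation}
Put $\Delta_j=\int u\,p_{k,j}(u)\,d\mu$ for $1\le j\le k$. We claim
that either every $\Delta_j$ is zero, or
\begin{equation}\label{eq:Delta}
  e^{2\gamma}=n/k\qquad\text{and}\qquad
  \sum_{j=1}^k|\Delta_j|\le\frac{C\gamma^C}{k}\,e^{-(1+\eta)\gamma}.
\end{equation}
The polynomial $up_{k,j}(u)$ has degree $k+1$ and a zero of order at
least two at the origin. Hence every $\Delta_j$ vanishes in case (a) if
$(1+\eta)\ell\ge k$. In all remaining cases $\ell<k$, so
(\ref{eq:ell}) gives $e^{2\gamma}=n/k$.

Let $H(z)=u_*z\sum_{j\ge1}\operatorname{sign}(\Delta_j)\,p_{k,j}(u_*z)$,
and define the linear functional
\[
  \Lambda f=\int\{f-f(0)\}\,d\mu_d-\epsilon_df'(0).
\]
As $H(0)=H'(0)=0$, we have $\Lambda H=\sum_j|\Delta_j|$. The functional
$\Lambda$ annihilates polynomials of degree at most $d$. For $i>d$, its
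value at $T_i(1-2z)$ has modulus at most
$2+2\epsilon_di^2\le4(1+i-d)^2$. For $z\in\mathcal E_t$ the triangle
inequality gives $|u_*z|+|1-u_*z|\le1+u_*(\cosh t-1)$, and so
\[
  |H(z)|\le u_*\cosh t\,\{1+u_*(\cosh t-1)\}^k.
\]
Expanding $H$ in Chebyshev polynomials and using (B2), we obtain for
every $t>0$
\begin{align*}
  \sum_j|\Delta_j|&\le Cu_*(1+t^{-3})\cosh t\;e^{-\Psi(t)},\\
  \Psi(t)&=dt-k\log\{1+u_*(\cosh t-1)\}.
\end{align*}

In case (a), take $t=\operatorname{artanh}(\ell/k)$. Since
$\ell/k<1/(1+\eta)$, we have $\gamma^{-3}\le t\le C$. Also
$\ell t-k\log\cosh t=\gamma$, so that
$\Psi(t)\ge\gamma+\eta\ell t\ge(1+\eta)\gamma$.

In case (b), take $t=\ell/(\gamma\sqrt k)$, which is of order
$\gamma^{-1/2}$. Here $\ell/k\to0$, so $\gamma\sim\ell^2/(2k)$, and
\[
  \Psi(t)\ge(1+\eta)\frac{\ell^2}k-\gamma^2(\cosh t-1)
  =\{1+2\eta+o(1)\}\gamma.
\]
Since $u_*\le\gamma^3/k$, this proves (\ref{eq:Delta}).

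\paragraph{Step 2: a binary block.} Let $u_0=\min(\eta/2,1/B)$,
$\kappa=\min(\eta^2,B'-1)$, and $J=\min(k,\lceil\gamma^3\rceil)$. For
an atom $u$ of $\mu$, write $\mu_u$ for its signed mass. Define a
random vector $(u,c,a)$ by the following table.
\[
  \begin{array}{llll}
    \text{value of }u & \text{probability} & c & a\\ \hline
    \text{atom of $\mu$, }u\le u_0 & (1-\eta)|\mu_u| & B'u/2
      & \operatorname{sign}(\mu_u)B'u/2\\
    \text{atom of $\mu$, }u>u_0 & (1-\eta)|\mu_u|B'/(2\kappa) & u
      & \operatorname{sign}(\mu_u)\kappa u\\
    j/(k+1),\ 1\le j\le J & \text{equal shares of the rest} & u & 0
  \end{array}
\]
By (\ref{eq:mu}), the total probabilities of the three rows tend to
$1-\eta$, $0$, and $\eta$. The distribution is therefore well defined,
the last row has probability at least $\eta/2$, and $\E c\le2\eta$. For
every function $f$,
\begin{equation}\label{eq:a}
  \E\{af(u)\}=(1-\eta)\frac{B'}2\int uf(u)\,d\mu.
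\end{equation}
Let $S$ be an independent fair sign, and put $\bar u=c+\tau Sa$. In
every row,
\begin{equation}\label{eq:ratio}
  0\le\bar u\le\min(1,B'u),\qquad1-\bar u\le(1+\eta)(1-u).
\end{equation}
For the first row this follows from $u\le u_0$. For the second it
follows from $\kappa\le B'-1$ and $\kappa u\le\eta^2\le\eta(1-u)$.

Given these variables, draw independently
$\xi_0\sim\text{Bernoulli}(\bar u)$ and
$\xi_1,\ldots,\xi_k\sim\text{Bernoulli}(u)$, and let
$K=\xi_1+\cdots+\xi_k$. The \emph{block data} are
$\xi_0,\ldots,\xi_k$, together with $S$ if $K\ge1$.

\paragraph{Step 3: the block data carry little information on $\tau$.}
Given $K$, the arrangement of $\xi_1,\ldots,\xi_k$ is uniform and
independent of the other variables, so it can be ignored. Outcomes with
$K=0$ have probabilities free of $\tau$, because $S$ is averaged out.
For $j\ge1$, there are four outcomes $(K=j,S,\xi_0)$. By (\ref{eq:a}),
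the probability of each differs from its value at $\tau=0$ by at most
$B|\Delta_j|/4$.

For $1\le j\le J$, the integer $j$ is a mode of the binomial
distribution with parameters $k$ and $j/(k+1)$. By Markov's inequality
this distribution gives mass at least $1/2$ to $\{0,\ldots,2j\}$, so
the mode has probability at least $1/(4j+2)$. The last row of the table
therefore gives each of the four outcomes probability at least
$1/(CJ^2k)$.

Use $(\sqrt x-\sqrt y)^2\le(x-y)^2/y$ for $j\le J$, and
$(\sqrt x-\sqrt y)^2\le|x-y|$ for $j>J$. The squared Hellinger distance
between the block laws at $\tau$ and at $0$ is then at most
\[
  CJ^2k\Big(\sum_j|\Delta_j|\Big)^2+B\sum_{j>J}|\Delta_j|.
\]
This is zero if every $\Delta_j$ vanishes. Otherwise (\ref{eq:Delta})
bounds the first term by $C\gamma^Ce^{-2\eta\gamma}/n=o(1/n)$. The
second term is present only in case (b), where
$\gamma\ge(\log n)/4$. There it is at most
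\[
  B\Pr\{\text{Binomial}(k,u_*)>J\}
  \le B\exp\{(e-1)\gamma^2-\gamma^3\}=o(1/n).
\]
Let $\Q_\tau$ be the law of the data from $n(D-1)$ independent blocks.
Squared Hellinger distance is subadditive over products, so
$\sup_\tau\TV(\Q_\tau,\Q_0)\to0$.

\paragraph{Step 4: from blocks to triples.} Take independent blocks
indexed by $v=1,\ldots,D-1$. Put $u_D=\bar u_D=1$, and let $S_D$ be an
independent sign equal to $1$ with probability $1/2+h$. Let
$G_{\tau,h}$ be the law of
\[
  q_1(v)=u_v\prod_{i<v}(1-u_i),\qquad
  q_0(v)=\bar u_v\prod_{i<v}(1-\bar u_i),\qquad
  m(v)=\frac{1+S_v}2.
\]
By (\ref{eq:ratio}), $q_0\le B'(1+\eta)^{D-1}q_1\le Bq_1$.

To generate a matched set, let $V_j$, for $0\le j\le k$, be the index
of the first block in which $\xi_j=1$, or $D$ if there is none. For
$j\ge1$ let $Y_j=m(V_j)$. If $j\ge1$ and $V_j=v<D$, then block $v$ has
$K\ge1$, so $S_v$ is part of its data. The set is thus a function of
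the block data and $S_D$, which proves (ii).

Finally, $\E\bar u=\E c$ and $\E(\bar uS)=\tau\E a$. Independence of
the blocks gives (i) with
\[
  b'=\frac{\E a}2\sum_{v=1}^{D-1}(1-\E c)^{v-1},\qquad
  \omega=(1-\E c)^{D-1}.
\]
By (\ref{eq:mu}), (\ref{eq:a}), and $\E c\le2\eta$, both $b'/b$ and
$\omega$ equal $1+O(\eta)+o(1)$. \qed

\subsection{Proof of Proposition~\ref{p:upper}}

Recall that $k=k_*$ here. Condition on $W$, omit it from the notation,
and let $R(u)=F(u)/u$. Since $r_0=1$,
\[
  \E[\{1-r_{N(v)}\}A(v)]=\{m(v)-\tfrac12\}[1-R\{q_1(v)\}].
\]
Both $V_0$ and $(V_k,Y_k)$ are independent of the first $k-1$ labeled
units. Hence
\[
  \E(U\mid W)-\sum_vq_0(v)m(v)
  =\sum_v\Big\{\frac B2q_1(v)-q_0(v)\Big\}
  \Big\{m(v)-\frac12\Big\}R\{q_1(v)\}.
\]
By \ref{a:ov}, the modulus of the right-hand side is at most
$(B/4)\sum_v|F\{q_1(v)\}|$. Some level has $q_1(v)\ge1/D$, so this is
at most
\[
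  \frac B4\epsilon_d\{D-1+(1-1/D)^s\}\sim b.
\]

The degree of $F$ is $\nu=d+s\le\ell-s$. By convexity of $I$, together
with $s\ge\sqrt k/2$ and $\ell\le\sqrt{2k\gamma}$,
\[
  kI(\nu/k)\le(1-s/\ell)\gamma\le\gamma-\sqrt\gamma/3.
\]
Since $e^{2\gamma}\le n/k$, Lemma~\ref{l:var} gives
$\Gamma\le1/k+16n\epsilon_d^2e^{-2\sqrt\gamma/3}=o(n\rho^2)$.

Given $N(v)=j$, the mean square of $1/2+A(v)-m(v)$ is at most
$1/\{2(j+1)\}$, including when $j=0$. Split $U-m(V_0)$ into
$1/2+A(V_0)-m(V_0)$ and the two terms that contain a coefficient
$r_j$. Using \ref{a:ov} and (\ref{eq:binom}),
\[
  \E\{U-m(V_0)\}^2\le
  3\Big(\frac{BD}{2k}+\frac{BD\Gamma}4+\frac{B^2D\Gamma}{16}\Big)
  =o(n\rho^2).
\]
These bounds do not depend on $W$ or $\P$. \qed

\subsection{Proof of Theorem~\ref{th:risk}}

Let $\bar m_n$ be the average of $m(W,V_0)$ over the sets.
Proposition~\ref{p:upper} gives, uniformly over $\M$,
\begin{equation}\label{eq:exp}
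  \tilde\theta-\theta=(\bar m_n-\theta)+\beta+e_n,\qquad
  |\beta|\le\{1+o(1)\}b,\quad\E e_n=0,\quad\E e_n^2=o(\rho^2),
\end{equation}
where $\beta$ is not random. As $\var(\bar m_n)\le1/(4n)$, the risk of
$\tilde\theta$ is at most $1/(4n)+b^2+o(\rho^2)$.

For the lower bound, use the random laws of \S\ref{s:lf}. Let $\tau$ be
a fair sign. For a fixed $M>0$, give $h$ an independent squared-cosine
prior on $[-M/\sqrt n,M/\sqrt n]$, which has Fisher information
$\pi^2n/M^2$. Estimators may be assumed to lie in $[0,1]$. By
(\ref{eq:embed}) and the remark after it, we may take the target to be
$\theta(\tau,h)$ and the data to be as in
Proposition~\ref{p:lower}(ii), at a cost $O(n^{-2})$ in risk.

Project the estimator onto the smallest interval containing the
possible values of $\theta(\tau,h)$. This does not increase the loss,
and makes it $O(\rho^2)$. Replacing $\Q_\tau$ by $\Q_0$ therefore
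changes the risk by $o(\rho^2)$. After this replacement, $\tau$ is
independent of $h$ and the data, so the Bayes risk equals
\[
  b'^2+\E(\hat\theta-\tfrac12-\omega h)^2.
\]
Only the $n$ Bernoulli variables carry information on $h$. The van
Trees inequality \citep{GL95} bounds the last term from below by
\[
  \frac{\omega^2}{n/(1/4-M^2/n)+\pi^2n/M^2}.
\]
Let $n,k\to\infty$, and then $M\to\infty$. \qed

\subsection{Proof of Theorem~\ref{th:bvm}}

(i) The hypothesis implies $k\to\infty$ and, for large $n$,
$\ell^2\ge k_*(\log n)/4$. Hence $\sqrt n\,b\to0$. By
Proposition~\ref{p:upper} and the remark after (\ref{eq:eif}),
uniformly over $\M$,
\[
  \E U-\theta=o(n^{-1/2}),\qquad\E(U-\theta-\varphi)^2\to0.
\]
Since $\varphi$ is bounded, it follows that
$\tilde\theta=\theta+\bar\varphi_n+o_\P(n^{-1/2})$ and
$\tilde\sigma^2=\sigma^2+o_\P(1)$ uniformly. Thus
$N(\tilde\theta,\tilde\sigma^2/n)$ satisfies (\ref{eq:bvm}).

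If $\sigma^2\ge\delta$, then $\theta(1-\theta)\ge\delta-B/(4k)$, so
$\theta$ stays in a compact subset of $(0,1)$. On
$|\vartheta-\theta|\le n^{-1/4}$ we therefore have
$\pi_\theta(\vartheta)/\pi_\theta(\theta)\to1$ uniformly. Outside this
interval, with probability tending to one, the density of
$N(\tilde\theta,\tilde\sigma^2/n)$ is at most $C\sqrt n\,e^{-\sqrt n/C}$.
Its integrals over that region, against $\pi_\theta$ and against
Lebesgue measure, both vanish. Hence (\ref{eq:post}) merges with
$N(\tilde\theta,\tilde\sigma^2/n)$ in total variation, uniformly.

(ii) Along a subsequence, $k\le k'=\lceil C\sqrt n/\log n\rceil$ for
some $C$. Apply Proposition~\ref{p:lower} with $k'$ in place of $k$,
$h=0$, and $\tau=\pm1$, and discard the extra labeled units. Then
$\sqrt n\,b'\to c>0$, and the two mixture laws of the data merge in
total variation. Since $m$ takes only the values $0$ and $1$, we have
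$\sigma^2=\theta(1-\theta)$, which tends to $1/4$ in probability under
both mixtures.

Suppose (\ref{eq:bvm}) holds, and let $\hat\theta$ be a median of
$\Pi_n$. Then $\hat\theta=\theta+\bar\varphi_n+o_\P(n^{-1/2})$
uniformly over laws with $\sigma^2\ge1/8$. By the Berry--Esseen theorem
and (\ref{eq:embed}), the probability of $\hat\theta\le1/2$ under
$\tau=1$ tends to $\Pr(Z\le-2c)<1/2$. So does the probability of
$\hat\theta>1/2$ under $\tau=-1$. Their sum must tend to one because
the two laws merge, which is a contradiction.

(iii) Apply Proposition~\ref{p:lower} with
$k'=\max(k,\lceil\log n\rceil)$, $h=0$, and $\tau$ uniform on $[-1,1]$.
The corresponding degree satisfies $\ell^2\le k'\log n$, so
$\sqrt n\,b'\to\infty$. Up to $o(1)$ in total variation, the data are
independent of $\tau$. By (\ref{eq:embed}), the average coverage is at
most $(C+1)/(\sqrt n\,b')+o(1)\to0$. \qed

\subsection{Proof of Theorem~\ref{th:ci}}

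It suffices to argue along subsequences on which $b/\rho\to x\in[0,1]$.
Put $y=1-x$. Then $\chi_n/\rho\to\chi$, the $1-\alpha$ quantile of
$|x+yZ|$. If $y=0$, then $\chi=x=1$. If $y>0$, then $\chi>x$ because
$\alpha<1/2$.

For the first claim, take any sequence in $\M$. By (\ref{eq:exp}) and
the Lindeberg theorem, along a further subsequence
$(\tilde\theta-\theta)/\rho$ converges in law to $x'+y'Z$, with
$|x'|\le x$ and $0\le y'\le y$. Because $\chi\ge x$, the probability
$\Pr(|x'+y'Z|\le\chi)$ is non-increasing in both $|x'|$ and $y'$ over
this range. It is therefore at least $1-\alpha$, and the claim follows
from the portmanteau theorem.

For the second claim, use the random laws of \S\ref{s:lf}, with $\tau$
a fair sign and $h$ independent and uniform on $[-n^{-1/4},n^{-1/4}]$.
Replace $\Q_\tau$ by $\Q_0$ at a cost $o(1)$. Given the data, $\tau$ is
then a fair sign independent of $h$. The posterior of $1/2+h$ is a
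truncated beta distribution, whose expected total variation distance
from a normal law with variance $1/(4n)$ tends to zero. By
(\ref{eq:embed}), the average coverage is at most
\[
  \sup_c\Pr\{|c+\tau x_n+y_nZ|\le(1-\delta/2)\chi\}+o(1),
\]
where $x_n=b'/\rho\to x$ and $y_n=\omega/(2\sqrt n\,\rho)\to y$.

If $y=0$, this is at most $1/2+o(1)$. If $y>0$, replace $(x_n,y_n)$ by
$(x,y)$ at a cost $o(1)$, and enlarge the radius to
$\chi'=\max\{x,(1-\delta/2)\chi\}<\chi$. Let $f$ be the density of
$\tau x+yZ$. Since $\chi'\pm x\ge0$, comparing the normal components in
pairs gives $f(c+\chi')\le f(c-\chi')$ for $c\ge0$. By symmetry, the
supremum is attained at $c=0$, where it equals
$\Pr(|x+yZ|\le\chi')<1-\alpha$. \qed

\subsection{Proof of Corollary~\ref{c:design}}

(i) The risk is non-increasing in $n$ and in $k$. For each $k$, choose
$n_k\ge k4^k$ such that $\Risk(n_k,k)$ is within $k^{-5}$ of
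$\lim_n\Risk(n,k)$. Theorem~\ref{th:risk} gives
$\Risk(n_k,k)\sim c_0^2/k^4$. The limit is thus positive for large $k$,
and by monotonicity for every $k$.

(ii) For $k=N^{1/3+o(1)}\le\sqrt n$ and $n=\lfloor N/(k+1)\rfloor$,
Theorem~\ref{th:risk} gives
\[
  \Risk(n,k)\sim\frac k{4N}+\Big(\frac{3c_0}{k\log N}\Big)^2.
\]
Minimizing this expression yields the stated ratio and risk. It remains
to show that an optimal design has this form. By monotonicity we may
take $n=\lfloor N/(k+1)\rfloor$. The risk stays bounded away from zero
if $k$ is bounded, by (i). The same holds if $n$ is bounded, because
$\M$ contains the problem of estimating a Bernoulli mean from $n$
observations. So Theorem~\ref{th:risk} applies. A design with
$k>\sqrt n$ has $n<N^{2/3}$ and is not optimal. For $k\le\sqrt n$, the
bound $b\ge c_0/(k\log n)$ shows that a risk of $N^{-2/3+o(1)}$
requires both $n\ge N^{2/3-o(1)}$ and $k\ge N^{1/3-o(1)}$. Hence
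$k=N^{1/3+o(1)}$. \qed

\end{document}
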